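# Long-Run Misclassification by a Sparse Bayesian Classifier with an Improper Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel classifier of Mallick, Ghosh and Ghosh has an improper posterior under Jeffreys' prior, yet its Gibbs sampler can be run and returns a label. We study this label when the error variance and kernel parameter are fixed during the run, the conditionals are sampled exactly, all minors of the kernel matrix are nonzero, and the run length tends to infinity before the sample size does. Under the logistic loss, a class forming a fraction at most $w<w^*\approx0.2271$ of the sample is predicted with exponentially small probability at every point. This holds for bounded covariates and every Gaussian bandwidth that is not exponentially small. An example shows that $w^*$ is sharp. For a fixed Gaussian bandwidth and compactly supported class densities, the classifier is asymptotically constant for all but at most one class proportion. The hinge loss behaves in the same way, with its own threshold.

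## 1. Introduction

In many classification problems, such as diagnosing tumours from gene expression, covariates far outnumber observations. Kernel methods deal with this by attaching one coefficient to each observation. Following the relevance vector machine of Tipping (2001), Mallick et al. (2005) gave each coefficient its own prior precision and built logistic and support vector classifiers. One of their recommendations is Jeffreys' prior on the precisions. They estimate the predictive probability of class 1 by Markov chain Monte Carlo (MCMC) and predict that class when the estimate exceeds $1/2$.

Dixit and Roy (2021) proved that this posterior is improper, and concluded that the predictions lack theoretical validity. They cite Hobert and Casella (1996), who observed that such chains can look well behaved. They also cite Athreya and Roy (2014), who showed that averages of integrable functions tend to zero when the target is improper. Later work has concentrated on conditions for propriety in related models (Dixit and Roy, 2022; Rao and Roy, 2023).

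These results do not say whether the predicted labels are wrong. The predictive probability is not an integrable function. Its estimate in fact tends to $1/2$, so the label is the sign of a vanishing quantity, and that sign could still be a good classifier.

We determine how far the conclusion of Dixit and Roy can be strengthened to a lower bound on misclassification. Our setting is the exact Gibbs sampler with fixed error variance and kernel parameter, a kernel matrix in general position, and run length tending to infinity. The main result is a sharp threshold for the size of the smaller class. For the logistic loss, the threshold $w^*\approx0.2271$ is the root in $(0,1/2)$ of
$$w-w\log_2w-(1-w)\log_2(1-w)=1. \tag{1.1}$$
Below $w^*$, the smaller class is asymptotically never predicted. This is so however well the bounded covariates separate the classes, and for every Gaussian bandwidth that is not exponentially small. Above $w^*$, there are examples in which the error tends to zero. These examples need a shrinking bandwidth: with a fixed bandwidth and compactly supported class densities, the classifier is asymptotically constant for all but at most one class proportion.

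The bounds rest on a limit law for the sampler that involves half-normal variables, as in the occupation time theorem of Darling and Kac (1957). The difficulty particular to classification is that a kernel matrix of full rank separates the data. The posterior then has infinite mass at large coefficients as well as near zero. We treat this region by combining three known ideas: the Feynman–Kac estimate used by Kipnis et al. (1989), antisymmetry under time reversal as in Lyons and Zheng (1988), and a drift argument in the manner of Lamperti (1960).

Section 2 describes the sampler and its limit. Section 3 gives the lower bounds and the example, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Sparse Bayesian Classification Model and its Gibbs Sampler

Let $(y_j,x_j)\in\{0,1\}\times\mathbb R^p$, $j=1,\dots,n$, be the training data, and put $\tilde y_j=2y_j-1$. Let $k_\theta$ be a kernel with values in $(0,1]$. Write $k_0(x)=1$, $k_i(x)=k_\theta(x,x_i)$ and $k(x)=(k_0(x),\dots,k_n(x))^T$. Let $K$ be the $n\times(n+1)$ matrix with rows $k(x_j)^T$. The model is
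$$
\begin{aligned}
f(y\mid z)&\propto\exp\Big\{-\sum_j l(\tilde y_jz_j)\Big\}, & z\mid\beta&\sim N(K\beta,\sigma^2I),\\
\beta\mid\lambda&\sim N(0,\sigma^2D^{-1}), & \pi(\lambda)&\propto\prod_{i=0}^n\lambda_i^{-1},
\end{aligned}\tag{2.1}
$$
where $D=\operatorname{diag}(\lambda_0,\dots,\lambda_n)$. The loss $l(t)$ is either the logistic loss $\log(1+e^{-t})$ or the hinge loss $(1-t)^+$. We fix $\sigma^2$ and $\theta$. The impropriety proof of Dixit and Roy (2021) applies at each fixed value of these parameters.

Start from any $\beta^{(0)}$ with nonzero coordinates. One iteration of the Gibbs sampler has two steps.

1. Given $\beta$, draw independently each $z_j$ from its full conditional and each $\lambda_i$ from the Gamma distribution with shape $1/2$ and rate $\beta_i^2/(2\sigma^2)$.
2. Draw $\beta$ from $N\big((K^TK+D)^{-1}K^Tz,\ \sigma^2(K^TK+D)^{-1}\big)$.

Let $Z$ be standard normal, and define
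$$\varrho(t)=\frac{e^{-l(t)}}{e^{-l(t)}+e^{-l(-t)}},\qquad F(t)=E\varrho(t+\sigma Z).$$
The function $F$ is strictly increasing and 1-Lipschitz, and $F(-t)=1-F(t)$. After $T$ iterations, the predicted label at $x$ is
$$\hat y_T(x)=1\Big\{\frac1T\sum_{t=1}^TF\big(k(x)^T\beta^{(t)}\big)>\frac12\Big\}.$$

We use the following assumption.

**(A)** Both classes occur in the data, and every square submatrix of $K$ is nonsingular.

**Remark 1.** For the Gaussian kernel $k_\theta(x,u)=\exp(-\|x-u\|^2/\theta^2)$, the second part of (A) holds for Lebesgue almost all covariates. Each minor is analytic in the covariates, so it suffices to show that it is not identically zero. For distinct points on a line, minors that omit the intercept are nonzero by strict total positivity (Karlin, 1968). A minor that includes the intercept has a row $j$ whose index is not among its columns. Sending $x_j$ to infinity reduces it, up to sign, to a minor of the first kind or to 1.

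Define
$$H(t)=Ee^{-l(t+\sigma Z)},\qquad G(t)=\log\frac{H(t)}{H(0)},\qquad L(\beta)=\exp\sum_jG\big(\tilde y_j(K\beta)_j\big).$$
Thus $L$ is the likelihood of $\beta$, normalized so that $L(0)=1$. The function $G$ is smooth, strictly increasing and 1-Lipschitz, with supremum $\bar G=-\log H(0)$. Both $G'(t)$ and $\bar G-G(t)$ decay exponentially as $t\to\infty$. Since convolution preserves log-concavity, $G$ is concave, and so $G(t)\le G'(0)t$.

Let $e_0,\dots,e_n$ be the coordinate vectors, and put
$$\mu_i(db)=L(be_i)\,db/|b|.$$
When both classes occur, $L(be_i)$ decays exponentially in $|b|$.

**Theorem 2.1.** *Assume (A). For every bounded Lipschitz function $\varphi$ with $\varphi(0)=0$,*
$$\frac1{\sqrt T}\sum_{t=1}^T\varphi(\beta^{(t)})\ \xrightarrow{d}\ \frac2\pi\sum_{i=0}^n|Z_i|\int\varphi(be_i)\,\mu_i(db),$$
*where $Z_0,\dots,Z_n$ are independent standard normal variables.*

For $\varphi(\beta)=F(k(x)^T\beta)-1/2$, the $i$th integral equals $v_i^+(x)-v_i^-(x)$, where
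$$v_i^\pm(x)=\int_0^\infty\Big\{F(bk_i(x))-\frac12\Big\}L(\pm be_i)\frac{db}b .$$
We call $v_i^+$ and $v_i^-$ the votes of column $i$ for class 1 and class 0. Each vote comes from the model containing that column alone. Models with two or more columns contribute nothing to the limit, however well they fit.

## 3. The Long-Run Classifier and its Misclassification

Probabilities concerning $\hat y_T$ are conditional on the training data. For $0<w\le1/2$, let
$$\Gamma(w)=\max_{b\ge0}\{(1-w)G(b)+wG(-b)\},\qquad\Psi(w)=\Gamma(w)-w\bar G.$$
The function $\Gamma$ is continuous and nonincreasing, with $\Gamma(0+)=\bar G$ and $\Gamma(1/2)=0$. Hence $\Psi$ has a unique zero $w^*\in(0,1/2)$, and is positive to its left.

For the logistic loss, $H(t)+H(-t)=1$. This gives $\bar G=\log2$ and $\Gamma(w)=\log2+w\log w+(1-w)\log(1-w)$. Thus $w^*$ solves (1.1) for every $\sigma$.

By symmetry, we may take class 0 to be the smaller class.

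**Theorem 3.1.** *Let $0<w<w^*$. There is a constant $C$, depending only on $w$, $\sigma$ and the loss, with the following property. If (A) holds and at most $wn$ observations belong to class 0, then*
$$\sup_{x\in\mathbb R^p}\ \limsup_{T\to\infty}P\{\hat y_T(x)=0\}\le Cn^2\Big(1+\log\frac1{K_{\min}}\Big)e^{-n\Psi(w)},$$
*where $K_{\min}$ is the smallest entry of $K$.*

**Remark 2.** For the Gaussian kernel, $\log(1/K_{\min})=\max_{i,j}\|x_i-x_j\|^2/\theta^2$. Suppose the data are i.i.d., the covariates have a density with bounded support, and $0<P(y=0)<w^*$. The long-run misclassification rate then tends to $P(y=0)$ for all bandwidths $\theta_n\ge e^{-o(n)}$, even when the Bayes error is zero. The bound holds dataset by dataset, so it also covers such bandwidths chosen from a fixed countable grid by cross validation.

The threshold cannot be raised.

**Proposition 3.1.** *Let $\mathcal X_0,\mathcal X_1\subset\mathbb R^p$ be open balls of diameter 1 at distance 2 from each other. Let the data be i.i.d., with $P(y=0)=w\in(w^*,1/2]$ and $x\mid y$ uniform on $\mathcal X_y$. Use the Gaussian kernel with $\theta=1/n$. Almost surely, for each $y$ and each $x\in\mathcal X_y$,*
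$$\lim_{n\to\infty}\limsup_{T\to\infty}P\{\hat y_T(x)\ne y\}=0.$$

With a fixed bandwidth, the classifier fails on both sides of the threshold.

**Theorem 3.2.** *Fix a Gaussian kernel and two compactly supported class-conditional densities, and let $\mathcal X$ be the union of their supports. Let the data be i.i.d. with $P(y=0)=w$. For every $w\in(0,1)$, with at most one exception, there is a label $y^*$ such that almost surely*
$$\lim_{n\to\infty}\ \sup_{x\in\mathcal X}\ \limsup_{T\to\infty}P\{\hat y_T(x)\ne y^*\}=0.$$
*In particular, the long-run misclassification rate tends to $w$ or to $1-w$.*

## 4. Conclusion and Discussion

For the sampler studied here, the impropriety found by Dixit and Roy (2021) has a definite statistical cost. In the long run the columns of $K$ compete one at a time, and below $w^*$ the intercept wins.

Two restrictions should be kept in mind. First, $T$ tends to infinity before $n$, and the constants in the proof of Theorem 2.1 depend on the data. The results therefore do not exclude good predictions from short runs. Second, Mallick et al. (2005) also update $\sigma^2$ and $\theta$, and use Metropolis steps. Our proofs do not cover those versions of the sampler.

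## Appendix

**Notation.** Put $m=n+1\ge3$. The following conventions apply until the end of the proof of Theorem 2.1.

By (A), the null space of $K$ is spanned by a vector $\nu$ with no zero entry. Replace $z_j$ by $\tilde y_jz_j/\sigma$, $\beta_i$ by $\beta_i/(\sigma\nu_i)$, $\lambda_i$ by $\nu_i^2\lambda_i$, and $l,G$ by $l(\sigma\,\cdot),G(\sigma\,\cdot)$. The assertion of Theorem 2.1 is unchanged. The error variance becomes 1, and the design matrix becomes
$$A=\operatorname{diag}(\tilde y)K\operatorname{diag}(\nu),\qquad A\mathbf 1=0.$$

Positive constants $c,C$ depend neither on $T$ nor on the current state, and $T$ is taken large. We write "whp" for "with probability tending to one". Put $N(f)=\sum_{t=1}^Tf(\beta^{(t)})$, identifying sets with their indicators.

Consider one step $\beta\to(z,\lambda)\to\beta'$, with expectation $E_\beta$. Put
$$\eta=A\beta,\qquad r=\|\eta\|,\qquad \xi=z-\eta,$$
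and define $\eta',r',\xi'$ from $\beta'$ and the same $z$. We have $\lambda_i=g_i^2/\beta_i^2$, where $g\sim N(0,I_m)$ is independent of $\xi$. The density of $\xi_j$ is proportional to $\exp\{-l(\eta_j+u)-u^2/2\}$. Hence $E_\beta\xi_j=G'(\eta_j)$. Since $l$ is Lipschitz, $\xi$ is sub-Gaussian uniformly in $\beta$.

Let
$$B=A^TA+D,\qquad\hat\beta=B^{-1}A^Tz,\qquad M=I-AB^{-1}A^T,$$
and put $Q=z^TMz$ and $q(b)=(b-\hat\beta)^TB(b-\hat\beta)$. Then $0\le M\le I$, and completing the square gives
$$\|z-Ab\|^2+b^TDb=Q+q(b),\qquad (Ab)^TM(Ab)\le b^TDb. \tag{A.1}$$
Given $(z,\lambda)$, the vector $\xi'$ has mean $Mz$ and covariance $I-M$, and $q(\beta')\sim\chi^2_m$. With $\Omega=\|\xi\|^2+\|g\|^2+q(\beta')$, it follows that
$$\max\{Q,\ q(\beta),\ \|\xi'\|^2+\beta'^TD\beta'\}\le\Omega,\qquad\sup_\beta E_\beta e^{c\Omega}<\infty. \tag{A.2}$$
In particular, $\|\eta'-\eta\|\le2\sqrt\Omega$.

The marginal posterior measure of $\beta$ is $\mu(d\beta)=L(\beta)\prod_id\beta_i/|\beta_i|$. If $\beta$ has measure $\mu$, the joint measure $\Pi$ of $(\beta,z,\lambda,\beta')$ makes $\beta$ and $\beta'$ conditionally i.i.d. given $(z,\lambda)$. The transition operator $\mathsf P$ is therefore a positive self-adjoint contraction on $L^2(\mu)$. Its Dirichlet form is
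$$\mathcal E(f)=\langle f,(I-\mathsf P)f\rangle=\frac12\int\{f(\beta)-f(\beta')\}^2d\Pi.$$

**Definition 1.** A bounded function $W$ is *admissible* if $\int Wf^2d\mu\le\mathcal E(f)$ for all $f\in L^2(\mu)$. A function $J(\beta,z,\lambda,\beta')$ is *antisymmetric* if exchanging $\beta$ and $\beta'$ changes its sign.

**Lemma 1.** *The following hold uniformly in $\beta$.*

*(i) The density of $\beta'$ is at least $c\,e^{-\|A(\beta-\beta')\|^2}\prod_i|\beta_i|/(\beta_i^2+\beta_i'^2)$.*

*(ii) For $u>0$,*
$$P_\beta\{|\beta_i'|>e^u|\beta_i|\}+P_\beta\{|\beta_i'|<e^{-u}\min(1,|\beta_i|)\}\le Ce^{-u/2}.$$

*(iii) For any set $S$ of coordinates, the law of $(|\beta_i'/\beta_i|)_{i\in S}$ is within total variation distance $C\sum_{i\in S}|\beta_i|^{1/2}$ of that of independent standard half-Cauchy variables.*

**Proof.** (i) We have $\det B\ge\det D$ and
$$q(\beta')\le2\|\xi\|^2+2\|A(\beta-\beta')\|^2+\beta'^TD\beta'.$$
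Insert these bounds in the normal density of $\beta'$, and average over $\xi$ and $g$.

(ii) By (A.2) and Hölder's inequality,
$$E_\beta|\beta_i'/\beta_i|^{1/2}\le E_\beta(\Omega^{1/4}|g_i|^{-1/2})\le C.$$
This bounds the first probability. The conditional variance of $\beta_i'$ is at least $1/B_{ii}$, so
$$P_\beta(|\beta_i'|<s)\le sE_\beta B_{ii}^{1/2}\le Cs/\min(1,|\beta_i|).$$

(iii) By the Woodbury identity, $D^{1/2}\beta'$ is conditionally normal with mean $D^{-1/2}A^TMz$ and covariance $I-D^{-1/2}A^TMAD^{-1/2}$. Put $s=\sum_{i\in S}\lambda_i^{-1/2}$. On the coordinates in $S$, the mean is $O(s\sqrt Q)$ and the covariance is $I+O(s^2)$. The total variation distance from the standard normal law is thus at most
$$\min\{1,Cs(1+\sqrt Q)\}\le Cs^{1/2}(1+\Omega)^{1/4}.$$
Divide coordinate $i$ by $|g_i|$ and take expectations as in (ii). ∎

**Lemma 2.** *(i) If $W=W_T$ is admissible, then whp*
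$$\max_{t\le T}\sum_{s=1}^tW(\beta^{(s)})\le(m+2)\log T.$$

*(ii) If $J$ is antisymmetric and $\sup_\beta E_\beta J^2<\infty$, then $E_\beta J-\frac12E_\beta J^2$ is admissible.*

**Proof.** (i) The positive operator $\mathsf K=e^{W/2}\mathsf Pe^{W/2}$ satisfies
$$\langle f,\mathsf Kf\rangle\le\int(1-W)e^Wf^2d\mu\le\|f\|^2,$$
so it is a contraction. Also $W\le1$ almost everywhere, since $\mathcal E(f)\le\|f\|^2$.

Let $p_1$ be the $\mu$-density of $\beta^{(1)}$, and let $\mathcal B=\{\max_i|\log|\beta_i||\le T^2\}$. Then $\mu(\mathcal B)\le CT^{2m}$. Whp $p_1(\beta^{(1)})\le T$ and, by Lemma 1(ii), the chain stays in $\mathcal B$ until time $T$. For each $t$,
$$
\begin{aligned}
E\Big[e^{\sum_{s\le t}W(\beta^{(s)})};\ p_1(\beta^{(1)})\le T,\ \beta^{(t)}\in\mathcal B\Big]
&=\big\langle e^{W/2}p_11\{p_1\le T\},\ \mathsf K^{t-1}e^{W/2}1_{\mathcal B}\big\rangle\\
&\le CT^{m+1/2}.
\end{aligned}
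$$
Apply Markov's inequality and sum over $t\le T$.

(ii) Write $f'=f(\beta')$. By the symmetry of $\Pi$,
$$
\begin{aligned}
\int Jf^2d\Pi&=\frac12\int J(f-f')(f+f')d\Pi\\
&\le\mathcal E(f)+\frac18\int J^2(f+f')^2d\Pi\le\mathcal E(f)+\frac12\int J^2f^2d\Pi.\qquad∎
\end{aligned}
$$

Put $h=\lceil\log T\rceil$, $\tau=e^{-4h}$ and $R=\lfloor\varepsilon h\rfloor$, where $\varepsilon>0$ is a small constant chosen in the next proof. Call coordinate $i$ *active* if $|\beta_i|>\tau$. Let $\mathcal P$ be the set of states with $\|\beta\|_\infty\le R$ and at least two active coordinates. For $\psi:\mathbb R\to[0,1]$ vanishing outside $\{\tau<|b|\le R\}$, put
$$\psi^{[i]}(\beta)=\psi(\beta_i)\,1\{\text{no other coordinate is active}\}.$$
Finally, let $\psi_0=1\{e^{-1}<|b|\le1\}$ and $\ell_i=N(\psi_0^{[i]})/\mu_i(\psi_0)$.

**Lemma 3.** *Whp, $N(\mathcal P)\le T^{1/4}$ and $\ell_i\le Ch\sqrt T$. For any deterministic $\psi=\psi_T$ as above, whp*
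$$|N(\psi^{[i]})-\mu_i(\psi)\ell_i|\le\mu_i(\psi)\ell_i/h+T^{1/4}.$$

**Proof.** Partition $[-R,R]\setminus\{0\}$ into the pieces $I_k=\{e^{-k-1}<|b|\le e^{-k}\}$, $k\ge0$, and the pieces $(k,k+1]$ and $[-k-1,-k)$, $1\le k<R$. A *cell* is a product of $m$ pieces. Write $U\sim U'$ if the closures of two cells meet, allowing $U=U'$.

The function $\log L$ is Lipschitz and bounded above. We may therefore choose $\varepsilon$ so that $T^{-1/20}\le\mu(U)\le C$ for every cell. Cells in $[-1,1]^m$ have $\mu(U)\ge c$.

Fix $f\in L^2(\mu)$. Let $\Delta(U,U')$ be the mean of $\{f(\beta)-f(\beta')\}^2$ for independent draws from $\mu$ normalized on $U$ and on $U'$. For $U\sim U'$, Lemma 1(i) bounds the transition kernel from $U$ to $U'$ below by $c\mu(d\beta')$. Hence
$$\sum_{U\sim U'}\Delta(U,U')\le CT^{1/10}\mathcal E(f). \tag{A.3}$$
The factor $T^{1/10}$ can be omitted if the sum is restricted to cells in $[-1,1]^m$.

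Let $\mathcal U$ be a union of at most $Ch^2$ cells that is connected under $\sim$. Let $\Delta_{\mathcal U}$ be the part of the sum in (A.3) within $\mathcal U$, and let $\bar f$ be the mean of $f$ on one of its cells. Since $\sqrt\Delta$ satisfies the triangle inequality, summing along paths gives
$$\int_{\mathcal U}(f-\bar f)^2d\mu\le Ch^4\Delta_{\mathcal U}. \tag{A.4}$$

We also use the following inequality for square summable $a$ on $\{0,1,\dots\}^d$, $d=1,2$:
$$a(0)^2\le\kappa_d\Big\{\sum_{\|k-k'\|=1}(a(k)-a(k'))^2+\frac1T\sum_ka(k)^2\Big\}, \tag{A.5}$$
where $\kappa_1=C\sqrt T$ and $\kappa_2=Ch$. To prove it, extend $a$ evenly to $\mathbb Z^d$ and apply Cauchy–Schwarz to the Fourier inversion formula, with weight $\|\omega\|^2+1/T$.

*Two active coordinates.* Fix $i\ne j$ and the pieces of the other coordinates. Let $\mathcal U$ consist of the corresponding cells in which $i$ and $j$ are active. Let $a(k,k')$ be the mean of $f$ on the cell with pieces $I_k,I_{k'}$ in positions $i,j$. Apply (A.4) with $\bar f=a(0,0)$, and then (A.5). Summing over the other pieces and over $i,j$, and using (A.3), gives
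$$\int_{\mathcal P}f^2d\mu\le Ch^4T^{1/10}\{\mathcal E(f)+\|f\|^2/T\}.$$
Thus $1_{\mathcal P}/(Ch^4T^{1/10})-1/T$ is admissible, and Lemma 2 gives the first assertion.

*The size of $\ell_i$.* The same argument, with $d=1$ and $\mathcal U$ a single cell, involves only cells in $[-1,1]^m$. It gives
$$\int\psi_0^{[i]}f^2d\mu\le C\sqrt T\{\mathcal E(f)+\|f\|^2/T\}.$$
The second assertion follows from Lemma 2.

*Comparison.* Let $\psi_1,\psi_2$ be, in either order, the functions $\psi^{[i]}$ and $\{\mu_i(\psi)/\mu_i(\psi_0)\}\psi_0^{[i]}$. Both are at most $Ch$. Fix inactive pieces for the coordinates other than $i$, and let $\mathcal U$ consist of the corresponding cells in which $i$ is active.

On $\mathcal U$ we have $L(\beta)=(1+O(\tau))L(\beta_ie_i)$. The integrals of $\psi_1$ and $\psi_2$ over $\mathcal U$ therefore agree up to a factor $1+O(\tau)$. By (A.4) and Minkowski's inequality,
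$$\Big(\int_{\mathcal U}\psi_1f^2d\mu\Big)^{1/2}\le(1+C\tau)\Big(\int_{\mathcal U}\psi_2f^2d\mu\Big)^{1/2}+(Ch^5\Delta_{\mathcal U})^{1/2}.$$
Squaring and summing shows that $\{\psi_1-(1+1/h)\psi_2\}/(Ch^6T^{1/10})$ is admissible. Apply Lemma 2 for both orders. ∎

**Lemma 4.** $N(\|\beta\|_\infty>R)=o_P(\sqrt T)$.

**Proof.** Put $\rho=R/C_1$, where the constant $C_1$ is chosen in Step 1. Since $\rho$ has order $\log T$, the quantity $e^{-c\rho^2}$ is smaller than any power of $1/T$.

*Step 1: large coefficients with a small linear predictor.* Suppose $\|\beta\|_\infty>R$ and $r\le5\rho$. The null space of $A$ is spanned by $\mathbf 1$, so every $|\beta_i|/\|\beta\|_\infty$ lies in $[1-C/C_1,1]$.

Condition on a value of $z$ with $\|z\|\le4\rho$. Then $r'\le4\rho+q(\beta')^{1/2}$. Given also $\lambda$ and $\eta'$, the vector $\beta'$ is Gaussian on a line:
$$\beta'=A^+\eta'+\bigg\{\frac Z{(\sum_i\lambda_i)^{1/2}}-\frac{\sum_i\lambda_i(A^+\eta')_i}{\sum_i\lambda_i}\bigg\}\mathbf 1.$$
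Here $A^+$ is the Moore–Penrose inverse, and $Z$ is an independent standard normal variable. So every coordinate of $\beta'$ is within $Cr'$ of $Z/(\sum_i\lambda_i)^{1/2}$. As $C_1\to\infty$, it follows that
$$\frac{\beta'}{\|\beta\|_\infty}-\frac Z{\|g\|}\mathbf 1\to0$$
in probability, uniformly in such $\beta,z$ and in $\rho\ge1$.

By exchangeability, $P(|Z|<\|g\|)\ge m/(m+1)\ge3/4$. We can therefore fix $C_1$ so that
$$P_\beta\big\{\min_i|\beta_i'|\ge1,\ \|\beta'\|_\infty<\|\beta\|_\infty\ \big|\ z\big\}\ge2/3.$$
Apply Lemma 2(ii) to the antisymmetric function
$$\tfrac13\operatorname{sign}(\|\beta\|_\infty-\|\beta'\|_\infty)\,1\big\{\|z\|\le4\rho,\ \min_i|\beta_i|\ge1,\ \min_i|\beta_i'|\ge1\big\}.$$
The resulting admissible function is at least $P_\beta(\|z\|\le4\rho)/18$ at the states just considered. It is at least $-1/T$ when $r>5\rho$, and at least $-1_{\mathcal P}$ when $\|\beta\|_\infty\le R$. Lemmas 2 and 3 give, whp,
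$$N(\|\beta\|_\infty>R,\ r\le3\rho)\le CT^{1/4}. \tag{A.6}$$

*Step 2: the annulus $\mathcal A=\{\rho\le r\le3\rho\}$.* A state in $\mathcal A$ is counted in (A.6), or lies in $\mathcal P$, or has a single active coordinate $i$ with $c\rho\le|\beta_i|\le R$. The tails of $\mu_i$ are exponential. By Lemma 3, there is therefore an $\alpha\in(0,1/4)$ such that, whp,
$$N(\mathcal A)\le T^{1/2-\alpha}. \tag{A.7}$$
Put $\delta=\alpha/8$ and $\gamma=1-\delta$.

*Step 3: the drift of $r^2$.* We construct an antisymmetric $J$ with $|J|\le C(1+\Omega)$ and
$$E_\beta(r'^2-r^2)\le E_\beta J+\delta/2\qquad\text{for }r>3\rho. \tag{A.8}$$
First,
$$r'^2-r^2=2z^T\xi-2z^T\xi'+\|\xi'\|^2-\|\xi\|^2.$$
We have $E_\beta z^T\xi=\sum_j\eta_jG'(\eta_j)+E_\beta\|\xi\|^2$. By (A.1) and $E\|g\|^2=Eq(\beta')=m$,
$$E_\beta z^T\xi'=E_\beta Q=E_\beta\{\|\xi\|^2+q(\beta')-q(\beta)\}.$$
Consequently,
$$E_\beta(r'^2-r^2)=2\sum_j\eta_jG'(\eta_j)+E_\beta J_1,$$
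where $J_1=2q(\beta)-2q(\beta')+\|\xi'\|^2-\|\xi\|^2$ is antisymmetric.

Call a set $S$ of columns of $A$ *separating* if its span contains a strictly positive vector. For each such $S$, fix $b_S$ supported on $S$ such that $\omega_S=Ab_S$ has all entries at least 1. For other sets $S$, put $b_S=0$ and $\omega_S=0$.

If the span of $S$ contains a nonzero nonnegative vector $v$, then $S$ is separating. This is clear when $|S|\ge n$. Otherwise, (A) shows that $v$ has fewer than $|S|$ zeros and that the corresponding rows, restricted to $S$, are independent. A small perturbation within the span then makes $v$ positive. By compactness, there is thus a $\delta_0\in(0,1)$ such that $\min_jv_j\le-\delta_0\|v\|$ for every $v$ in the span of a nonseparating set.

Choose $\Theta>0$ so that $tG'(t)\le\Theta G'(t)+\delta/(8n)$ for all $t$. Define
$$S(\lambda)=\{i:\lambda_i\le1/\rho\},\qquad J_2=4\Theta\,\omega_{S(\lambda)}^T(\xi-\xi'),\qquad J=J_1+J_2.$$
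It remains to show that
$$2\sum_j\eta_jG'(\eta_j)\le E_\beta J_2+\delta/2. \tag{A.9}$$
Let $S_0=\{i:|\beta_i|\ge\delta_1r\}$. Here $\delta_1>0$ is so small that the remaining coordinates contribute a vector of norm at most $\delta_0r/3$ to $\eta$.

If $S_0$ is not separating, then $\min_j\eta_j\le-\delta_0r/3$. The left side of (A.9) is then at most $C-cr$, while $E_\beta J_2$ is bounded. So (A.9) holds.

If $S_0$ is separating, then so is each of its supersets, and $P_\beta\{S(\lambda)\supseteq S_0\}\ge1/2$. By the independence of $\lambda$ and $\xi$,
$$E_\beta\,\omega_{S(\lambda)}^T\xi\ge\tfrac12\sum_jG'(\eta_j).$$
By (A.1), $\omega_{S(\lambda)}^TM\omega_{S(\lambda)}\le C/\rho$. Cauchy–Schwarz then gives
$$|E_\beta\,\omega_{S(\lambda)}^T\xi'|=|E_\beta\,\omega_{S(\lambda)}^TMz|\le C\rho^{-1/2}.$$
These two bounds and the choice of $\Theta$ give (A.9), and hence (A.8).

*Step 4: the time spent in $\{r>3\rho\}$.* By (A.1),
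$$E_\beta\{\eta^T(\eta'-\eta)\}^2\ge E_\beta\,\eta^T(I-M)\eta\ge r^2-m.$$
Together with (A.2), this gives $E_\beta(r'^2-r^2)^2\ge4r^2-Cr$ for $r>3\rho$. Also $E_\beta|r'^2-r^2|^3\le Cr^3$. For $u\ge-1$, we have $(1+u)^\gamma\le1+\gamma u-\gamma\delta u^2/2+C|u|^3$. Hence (A.8) yields
$$E_\beta r'^{2\gamma}-r^{2\gamma}\le\gamma r^{-2\delta}(E_\beta J-\delta),\qquad r>3\rho.$$

Let $W$ be the admissible function obtained by applying Lemma 2(ii) to $\|z\|^{-2\delta}1\{\|z\|>2\rho\}J$. By (A.2), $W=r^{-2\delta}\{E_\beta J+o(1)\}$ uniformly on $\{r>3\rho\}$. Moreover, $|W|\le C$ on $\mathcal A$, and $|W|\le1/T$ on $\{r<\rho\}$.

Let $V=\max(r,2\rho)^{2\gamma}$. Its drift is at most $C\rho$ on $\mathcal A$, and a jump of $r$ by more than $\rho$ has probability at most $Ce^{-c\rho^2}$. Therefore, at every state,
$$\mathsf PV-V\le\gamma W-\frac\delta4r^{-2\delta}1\{r>3\rho\}+C\rho1_{\mathcal A}+\frac CT. \tag{A.10}$$

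Put $a_t=\sum_{s=1}^t(\mathsf PV-V)(\beta^{(s)})$ and $b_T=h^2T^{1/2-\alpha}$. By Lemma 2, (A.7) and (A.10), whp $a_t\le b_T$ for all $t\le T$.

The process $V(\beta^{(t+1)})-a_t$, $t\ge0$, is a martingale with mean $O(h^2)$. Stop it at the first $t$ with $a_{t+1}>b_T$. This is a stopping time, because $a_{t+1}$ is determined by $\beta^{(1)},\dots,\beta^{(t+1)}$. The stopped martingale is at least $-b_T$, so Markov's inequality gives $(-a_T)^+=O_P(b_T)$. Summing (A.10) now gives
$$N\big(r^{-2\delta}1\{r>3\rho\}\big)=O_P(b_T).$$
By (A.2), whp $r\le T^2$ throughout the run. Thus $N(r>3\rho)=O_P(T^{4\delta}b_T)=o_P(\sqrt T)$. Combining this with (A.6) proves the lemma. ∎

### Proof of Theorem 2.1

States with no active coordinate contribute $O(T\tau)$ to $N(\varphi)$. When only coordinate $i$ is active, $\varphi(\beta)=\varphi(\beta_ie_i)+O(\tau)$. Also, $\varphi(be_i)$ is $\mu_i$-integrable. Apply Lemma 3 to its positive and negative parts, and use Lemma 4. It then suffices to prove that
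$$(\ell_0,\dots,\ell_n)/\sqrt T\ \xrightarrow{d}\ (2/\pi)(|Z_0|,\dots,|Z_n|). \tag{A.11}$$

Let $\zeta$ be the logarithm of a standard half-Cauchy variable. It is symmetric with variance $\pi^2/4$. Put
$$d_0(u)=E(u-\zeta)^+-u^+=E(\zeta-|u|)^+.$$
Then $0\le d_0(u)\le\min(1,Ce^{-|u|})$ and $\int d_0(u)\,du=\pi^2/8$. Define
$$\psi(b)=d_0(-\log|b|-h)\,1\{\tau<|b|\le1\}.$$
Counting both signs of $b$, dominated convergence gives $\mu_i(\psi)\to\pi^2/4$.

Let $X_i(\beta)=(-\log|\beta_i|-h)^+$. By Lemma 1(ii), its increments have uniformly exponential tails. If $|\beta_i|\le e^{-h/2}$, Lemma 1(iii) and Cauchy–Schwarz show that its drift differs from $d_0(-\log|\beta_i|-h)$ by at most $C|\beta_i|^{1/4}$. If $|\beta_i|>e^{-h/2}$, both its drift and $\psi(\beta_i)$ are $O(e^{-h/4})$. Hence
$$|(\mathsf PX_i-X_i)(\beta)-\psi(\beta_i)|\le C/T+CT^{-1/8}1\{|\beta_i|>\tau\}.$$
Lemmas 3 and 4 give $N(|\beta_i|>\tau)=O_P(h^2\sqrt T)$. Uniformly for $0\le t\le T$, we therefore have
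$$X_i(\beta^{(t+1)})=Y_{i,t}+\Lambda_{i,t}+o_P(\sqrt T),\qquad\Lambda_{i,t}=\sum_{s=1}^t\psi(\beta_i^{(s)}), \tag{A.12}$$
where $Y_i$ is the martingale part, started at zero.

At states with no active coordinate, Lemma 1 shows that the increments of $(Y_0,\dots,Y_n)$ have conditional covariance $(\pi^2/4)I+o(1)$. The other states occupy $o_P(T)$ iterations, and conditional fourth moments are uniformly bounded. The martingale functional central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4) therefore applies. The processes $Y_{i,\lfloor Tu\rfloor}/\sqrt T$ converge jointly to independent Brownian motions with variance parameter $\pi^2/4$.

Since $X_i\ge0$, equation (A.12) gives $\Lambda_{i,T}\ge\max_{0\le t\le T}(-Y_{i,t})-o_P(\sqrt T)$. For the converse, suppose $\Lambda_{i,T}>0$, and let $s\le T$ be the last time with $\psi(\beta_i^{(s)})>0$. Then $X_i(\beta^{(s)})\le3h$, so
$$\Lambda_{i,T}\le1+\Lambda_{i,s-1}\le1+3h-Y_{i,s-1}+o_P(\sqrt T).$$
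Thus $\Lambda_{i,T}=\max_{0\le t\le T}(-Y_{i,t})+o_P(\sqrt T)$. By the reflection principle, the variables $\Lambda_{i,T}/\sqrt T$ converge jointly to $(\pi/2)|Z_i|$. Finally, Lemmas 3 and 4 give
$$\Lambda_{i,T}=\{\pi^2/4+o_P(1)\}\ell_i+o_P(\sqrt T),$$
which proves (A.11). ∎

We now return to the notation of Sections 2 and 3. Constants below do not depend on $n$.

**Lemma 5.** *Under (A),*
$$\limsup_{T\to\infty}P\{\hat y_T(x)=0\}\le\frac{2\sum_jv_j^-(x)}{\max_iv_i^+(x)}.$$
*The same holds with the two classes exchanged.*

**Proof.** We may assume that the right side is less than 1. Let $i$ maximize $v_i^+$. Then $v_i^+-v_i^-\ge v_i^+/2>0$, so $\sum_j|Z_j|(v_j^+-v_j^-)$ has no atom at zero. By Theorem 2.1, the left side is at most
$$P\Big\{\tfrac12|Z_i|v_i^+\le\sum_{j\ne i}|Z_j|v_j^-\Big\}.$$
Now use $P(|Z_i|\le u)\le u$ and $E|Z_j|\le1$. ∎

### Proof of Theorem 3.1

Let $b^*>0$ attain $\Gamma(w)$. At most $wn$ observations are in class 0, so $\log L(b^*e_0)\ge n\Gamma(w)$. Since $G$ is 1-Lipschitz, integrating over $[b^*,b^*+1/n]$ gives, for every $x$,
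$$v_0^+(x)\ge c\,n^{-1}e^{n\Gamma(w)}.$$

Now take any column $i$ and any $b>0$. The observations in class 0 contribute at most $wn\bar G$ to $\log L(-be_i)$. Each observation in class 1 contributes at most $-G'(0)bK_{\min}$. Hence
$$v_i^-(x)\le e^{wn\bar G}\int_0^\infty\min(1,b)\,e^{-G'(0)bK_{\min}}\frac{db}b\le Ce^{wn\bar G}\Big(1+\log\frac1{K_{\min}}\Big).$$
Lemma 5 completes the proof. ∎

### Proof of Theorem 3.2

By Remark 1, almost surely (A) holds for all large $n$. Adjoin to $\mathcal X$ an isolated point $x_0$ representing the intercept, with $k_\theta(\cdot,x_0)=1$. For $u\in\mathcal X\cup\{x_0\}$, put
$$\Phi_n(b,u)=\frac1n\sum_{j=1}^nG\big(\tilde y_jbk_\theta(x_j,u)\big),\qquad\Phi=E\Phi_n,\qquad\Phi^\pm=\sup_{\pm b\ge0,\ u}\Phi(b,u).$$
Then $L(be_i)=e^{n\Phi_n(b,x_i)}$ and $\Phi^\pm\ge0$.

The functions $\Phi_n$ are equicontinuous on compact sets, so almost surely they converge to $\Phi$ uniformly on such sets. The kernel is bounded below on $\mathcal X\times\mathcal X$, and both classes have positive probability. Hence $\Phi_n(b,u)\le C-c|b|$ for all large $n$, and the same bound holds for $\Phi$. In particular, both suprema are attained.

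Suppose that $\Phi^+>\Phi^-$, and let $\epsilon=(\Phi^+-\Phi^-)/3$. Uniformly in $i$ and $x$, for large $n$,
$$v_i^-(x)\le\int_0^\infty L(-be_i)\,db\le Ce^{n(\Phi^-+\epsilon)}. \tag{A.13}$$
Let $(b^*,u^*)$ attain $\Phi^+$, so that $b^*>0$. The sample becomes dense in $\mathcal X$. For large $n$, some column $i$, possibly the intercept, therefore has $\Phi_n(b,x_i)\ge\Phi^+-\epsilon$ on a fixed interval around $b^*$. For that column,
$$v_i^+(x)\ge ce^{n(\Phi^+-\epsilon)}\qquad\text{for all }x\in\mathcal X.$$
Lemma 5 gives the assertion with $y^*=1$. If $\Phi^->\Phi^+$, the same argument gives $y^*=0$.

It remains to count the values of $w$ at which $\Phi^+=\Phi^-$. For $b>0$, $\Phi(b,u)$ is strictly decreasing in $w$, and for $b<0$ it is strictly increasing. Thus $\Phi^+$ is nonincreasing and $\Phi^-$ is nondecreasing, each strictly where positive. The derivative of $\Phi(b,x_0)$ at $b=0$ is $(1-2w)G'(0)$, so both can vanish only at $w=1/2$. Equality therefore holds for at most one $w$. ∎

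### Proof of Proposition 3.1

We work on the almost sure event that (A) eventually holds, the class frequencies converge, and the sample becomes dense in each ball. Fix $x\in\mathcal X_y$, let $n_y$ be the size of class $y$, and put $\tilde y=2y-1$. Kernel values are at least $e^{-n^2}$ within a ball and at most $e^{-4n^2}$ between the balls.

Take a column $i$ of class $y$ and $b\in[e^{2n^2},2e^{2n^2}]$. Then $\log L(\tilde ybe_i)\ge n_y\bar G-o(1)$ and $F(bk_i(x))-1/2\ge c$. The vote of this column for class $y$ is therefore at least
$$ce^{n_y\bar G}\ge e^{n(w\bar G-o(1))}.$$

The votes for the wrong class come from three kinds of column.

*The intercept.* As in (A.13), its vote is at most $e^{n(\Gamma(w)+o(1))}$.

*A column $i$ of class $y$.* Use $G(t)\le G'(0)t$ and $k_i(x_i)=1$. For $b>0$,
$$\log L(-\tilde ybe_i)\le G'(0)b\,(ne^{-4n^2}-1).$$
The vote is thus at most $C$.

*A column $i$ of the other class.* The point $x$ is interior to $\mathcal X_y$. There is therefore a $c_x>0$ such that, for large $n$ and every such $i$, some observation $j$ of class $y$ satisfies $\|x_j-x_i\|^2\le\|x-x_i\|^2-c_x$. Thus $k_i(x)\le e^{-c_xn^2}k_i(x_j)$, and the vote is at most
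$$e^{n\bar G}k_i(x)\int_0^\infty e^{-G'(0)bk_i(x_j)}db\le Ce^{n\bar G-c_xn^2}.$$

Since $w>w^*$, we have $0\le\Gamma(w)<w\bar G$. The wrong votes together are exponentially smaller than the correct vote found above, and Lemma 5 applies. ∎
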